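# Tight sample bounds for near-optimal *a priori* tours with independent activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many approximation algorithms for stochastic optimization draw one sample from the input distribution and never consult the distribution again. Such an algorithm can be run on historical data alone, which raises the question of how much data it takes to do better.

We study this question for the *a priori* traveling salesman problem. A metric on $n$ points is known, and each point is active independently with an unknown probability. After seeing some samples of the active set, one must choose a master tour whose expected length, when shortcut to a fresh active set, is small.

We show that if computing time is unrestricted, then $\Theta(\log^2 n)$ samples are necessary and sufficient to come within any fixed factor strictly between 1 and 2 of optimal, in expectation. For any fixed factor above 2, $O(\log n)$ samples suffice. The lower bound uses only distances 1 and 2. The upper bounds are efficient reductions: for fixed $\varepsilon>0$, any $\rho$-approximation algorithm for known probabilities gives a guarantee of $(1+\varepsilon)\rho$ from $O(\log^2 n)$ samples, and of $(2+\varepsilon)\rho$ from $O(\log n)$ samples.

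## 1 Introduction

In stochastic optimization, the distribution of the input is usually taken to be known, although it must ultimately be inferred from past instances. Each past instance may reveal very little. A delivery company could have a million potential customers, of whom a thousand call on a given day. After a year most of them have never called, and yet they will account for most of tomorrow's work.

The *a priori traveling salesman problem* (TSP) [1, 2] models this situation. We are given a metric space $N$ of $n$ points, and must fix a master tour of $N$. A random active set $A\subseteq N$ is then revealed, and we pay the length of the master tour shortcut to $A$. We work throughout in the *independent activation* model, in which each point $x$ is active independently with probability $p_x$.

Shmoys and Talwar [3] gave a randomized 4-approximation algorithm for this model; a constant guarantee was found independently by Garg, Gupta, Leonardi, and Sankowski [4]. The algorithm of [3] tours one sample of the active set and attaches every other point to its nearest sampled point. When some point is always active, this one sample is all that it needs to know about $p$. If the sample is toured optimally, the guarantee improves to 3 (see [5]).

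This paper asks what further samples are worth. An algorithm is given the metric and some independent samples of $A$, but not $p$. It has *guarantee* $\rho$ if, on every input, the expected cost of its tour is at most $\rho$ times the cost of the best master tour for $p$. The expectation includes the samples and the algorithm's coin tosses. For each fixed $0<\varepsilon<1$, and with no limit on computing time, we prove that:

- $O(\log^2 n)$ samples suffice for a guarantee of $1+\varepsilon$;
- $\Omega(\log^2 n)$ samples are necessary for a guarantee of $2-\varepsilon$;
- $O(\log n)$ samples suffice for a guarantee of $2+\varepsilon$.

Thus 2 is a threshold: up to a constant factor, beating it takes as much data as coming within one percent of optimal. The bounds do not depend on the range of the distances or on the expected number of active points. Moreover, the only expensive step of our algorithms is to solve one instance with known probabilities, and any approximation algorithm can be used for that step.

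We know of no earlier work that determines the number of samples needed for this problem. With no samples, Schalekamp and Shmoys [6] obtain a guarantee of $O(\log n)$. For known $p$, Blauth, Neuwohner, Puhlmann, and Vygen [7] obtain 3.1 in polynomial time, so our reduction gives $3.1+\varepsilon$ from $O(\log^2 n)$ samples. They also show that master route solutions, the kind analyzed in [3], can cost more than 2.54 times the optimum. The closest result on near-optimal learning is the general theorem of Guo, Huang, Tang, and Zhang [8] for product distributions. Here it takes $O(n/\varepsilon^2)$ samples, and its error is $\varepsilon$ times the largest possible tour length. MacRury, Miyake, and Toriello [9] recently extended the one-sample approach of [3] to an online prize-collecting problem.

Our algorithm computes a tour for the empirical probabilities and cuts it into short *slots*. It then fits a rule that sends any point, seen or unseen, to a slot. The rule generalizes because it takes only $O(\log^2 n)$ bits per slot to describe. If we control only the distances to a few *guide* points, then $O(\log n)$ bits suffice, and the triangle inequality through the guides costs a factor of 2. For the lower bound, we hide cliques in a pseudorandom graph that has $2^{\Theta(\log^2 n)}$ large cliques.

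Several ingredients are borrowed. Points that fit no slot are handled by the nearest-neighbor argument of [3]. Splitting points into copies and cutting a tour by probability mass are used in [7]. The fitting procedure is a boosting argument in the manner of [10], and assignment by learned prices or weights appears in [11, 12]. Proposition 8 is a case of a known construction [13]. The quantity $\log^2 n$ arises in counting independent sets of pseudorandom graphs [14], cliques in orthogonality graphs are counted by rank in [15], and the second moment method for hidden subsets is standard [16].

## 2 The approximation algorithm

### 2.1 Preliminaries

Let $c$ be a metric on $N$, where $n\ge2$, and let $\tau_A$ denote the tour $\tau$ shortcut to $A$. The objective function is

$$\mathrm{cost}(\tau,p)=E_A[c(\tau_A)]=\sum_{x\ne y}c(x,y)\,p_xp_y\prod_z(1-p_z). \tag{1}$$

The sum is over ordered pairs, and $z$ ranges over the points that $\tau$ visits strictly between $x$ and $y$, going forward from $x$. Let $\tau^*$ be an optimal tour and $OPT(p)$ its cost. Put $\lambda=\sum_xp_x$ and $R=\min_y\sum_xp_xc(x,y)$.

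**Fact 1** *If $r\in[0,1]^N$ is random with independent coordinates, then $E[\mathrm{cost}(\tau,r)]=\mathrm{cost}(\tau,E[r])$ for each fixed $\tau$.*

**Fact 2** *If $p\le\gamma r$ with $\gamma\ge1$, then $\mathrm{cost}(\tau,p)\le\gamma^2\,\mathrm{cost}(\tau,r)$.*

**Fact 3** *Every tour costs at most $n\cdot OPT(p)$, and at most $OPT(p)/(1-\lambda)$ if $\lambda<1$. Also, $\lambda R\le2(1+2\lambda)^2OPT(p)$.*

Fact 1 holds because (1) is multilinear. For Fact 2, the cost is monotone in $p$ by the triangle inequality, and (1) gives $\mathrm{cost}(\tau,p)\le\gamma^2\mathrm{cost}(\tau,p/\gamma)$. Both facts remain true if zero distances are allowed. For Fact 3, note that $\mathrm{diam}(A)\le c(\tau_A)\le n\,\mathrm{diam}(A)$, and that each product in (1) lies in $[1-\lambda,1]$. For the vector $p/(1+2\lambda)$ these products are at least $1/2$, which gives the last claim.

Fix $0<\varepsilon\le1/100$, and set $\eta=\varepsilon^3$ and $\xi=\varepsilon^{15}$. In this section $O(\cdot)$ hides only absolute constants. Running times count real arithmetic, exponentials, and logarithms at unit cost.

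A *measure* is a nonnegative vector $\mu$ on $N$. We write $\mu(f)=\sum_x\mu(x)f(x)$, $|\mu|=\mu(N)$, $\bar\mu=\mu/|\mu|$, and $c(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)c(x,y)$. A point is identified with its unit mass. On probability measures, $c$ satisfies the triangle inequality.

**The empirical tour.** We first convert probabilities into Poisson intensities. On $[0,1]$, the function

$$w(u)=-\frac{\ln(1-(1-\varepsilon)u)}{u}=\sum_{j\ge1}\frac{(1-\varepsilon)^ju^{j-1}}{j}$$

takes values in $[1-\varepsilon,\ln(1/\varepsilon)]$ and is $(1/\varepsilon)$-Lipschitz. Take $O(\varepsilon^{-4}\log(n/\varepsilon))$ *pilot* samples, and let $w_x$ be the value of $w$ at the frequency of $x$ among them. By Hoeffding's inequality, with probability at least $1-\varepsilon/n$ every frequency is within $\varepsilon^2/2$ of its mean. In that case $w_x/w(p_x)\in[1-\varepsilon,1+\varepsilon]$. Since $1-e^{-z}$ is concave, the intensities $a_x=w_xp_x$ then satisfy

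$$(1-\varepsilon)^2p_x\le1-e^{-a_x}\le p_x. \tag{2}$$

Until the last step of Section 2.5, we condition on weights for which (2) holds.

Next take $k\ge\xi^{-5}$ fresh samples, where $k$ will be fixed in Section 2.3. Let $\hat a_x$ be $w_x$ times the frequency of $x$ among them, so that $E[\hat a]=a$. Put $\tilde p_x=1-e^{-\hat a_x}$. We have

$$e^{-a_x}\le E[e^{-\hat a_x}]=\big(1-p_x(1-e^{-w_x/k})\big)^k\le e^{-(1-\varepsilon)a_x},$$

and hence

$$(1-\varepsilon)^3p\le E[\tilde p]\le p. \tag{3}$$

Run a $\rho$-approximation algorithm on $\tilde p$ to obtain a tour $\hat\tau$. By Facts 1 and 2,

$$E[\mathrm{cost}(\hat\tau,\tilde p)]\le\rho\,E[\mathrm{cost}(\tau^*,\tilde p)]\le\rho\,OPT(p). \tag{4}$$

The tour $\hat\tau$ places unseen points arbitrarily, so it may be poor for $p$. We shall use it only as a template.

**Schedules.** A *schedule* is a cyclic sequence of measures $\nu=(\nu_1,\dots,\nu_T)$, one for each slot. Slot $t$ independently receives a Poisson number of copies of each $x$, with mean $\nu_t(x)$. We walk through the slots in cyclic order, visiting the copies within each slot in random order. Let $P(\nu)$ be the expected length of this closed walk. Adding mass never decreases $P$.

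Equivalently, form a circle from arcs of lengths $|\nu_t|$, run a unit-rate Poisson process on it, and label each arrival in arc $t$ with an independent point from $\bar\nu_t$. Therefore

$$P(\nu)=\sum_{s,t}\pi_\nu(s,t)\,c(\bar\nu_s,\bar\nu_t),$$

where $\pi_\nu(s,t)$ is the average of the expected numbers of steps from slot $s$ to slot $t$ and from $t$ to $s$. Only steps between distinct arrivals are counted. These coefficients depend only on the masses $|\nu_t|$.

Let $\Lambda=|\hat a|$. If $\Lambda<\varepsilon/4$, we output any tour. Otherwise, lay out the points around a circle of length $\Lambda$ in the order $\hat\tau$, giving $x$ an arc of length $\hat a_x$. Cut the circle into $T=\lceil\Lambda/\varepsilon\rceil$ arcs $I_1,\dots,I_T$ of equal length $\delta\in[\varepsilon/4,\varepsilon]$. Let $\mu_t(x)$ be the length that $I_t$ shares with the arc of $x$. Then $\sum_t\mu_t=\hat a$ and $T\le4\Lambda/\varepsilon\le n/\xi$.

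Write $\pi=\pi_\mu$. For probability measures $\alpha_1,\dots,\alpha_T$, define

$$Q(\alpha)=\sum_{s,t}\pi(s,t)\,c(\alpha_s,\alpha_t).$$

An arc of length $z$ is empty with probability $e^{-z}$. Let $K(z)=(e^{-z}+e^{z-\Lambda})/2$ on $[0,\Lambda]$, extended periodically, and let $\omega=1-e^{-\Lambda}$. Then

$$\pi(s,t)=\int_{I_s}\int_{I_t}K(v-u)\,dv\,du=\omega\int_{I_s}\Pr[u+V\in I_t]\,du, \tag{5}$$

where $V$ has the Laplace density $e^{-|z|}/2$ and addition is modulo $\Lambda$. In particular, $\pi$ is symmetric and its rows sum to $\delta\omega$.

**Lemma 4** $Q(\bar\mu)\le e^{2\varepsilon}\,\mathrm{cost}(\hat\tau,\tilde p)$.

*Proof.* Let $x(u)$ be the point whose arc contains $u$. The arc of $x$ receives an arrival with probability $\tilde p_x$, so

$$\mathrm{cost}(\hat\tau,\tilde p)=\iint K(v-u)\,c(x(u),x(v))\,dv\,du.$$

Replacing $K(v-u)$ by its average on each $I_s\times I_t$ gives $Q(\bar\mu)$. Since $\ln K$ is 1-Lipschitz, this multiplies the integrand by at most $e^{2\delta}$. ∎

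An *assignment rule* consists of functions $\kappa_t\ge0$ on $N$ with $\sum_t\kappa_t\le1$. To *round* it, let each $x$ independently join slot $t$ with probability $\kappa_t(x)$, and order each slot randomly. This gives a tour $\sigma$ of the points that joined a slot. We write $\kappa_ta$ for the measure $x\mapsto\kappa_t(x)a_x$.

**Lemma 5** *If $\nu_t\ge(1-2\varepsilon)\kappa_ta$ for all $t$, then $E[\mathrm{cost}(\sigma,p)]\le(1+O(\varepsilon))P(\nu)$.*

*Proof.* For each $x$, draw an infinite independent sequence of choices, each consisting of a slot (or none) and a uniform position in it. The first choices define $\sigma$. Independently, give $x$ a Poisson number of copies with mean $(1-2\varepsilon)a_x$, and place them according to the sequence. The walk through all placed copies has expected length at most $P(\nu)$.

The set $A$ of points with at least one copy is independent of $\sigma$, and $\sigma_A$ is a shortcut of this walk. By (2), $\Pr[x\in A]\ge(1-2\varepsilon)(1-\varepsilon)^2p_x$. Now apply Fact 2. ∎

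### 2.2 Comparing schedules

We next show that a schedule is cheap if it puts about the same mass in each ball as a cheap target does. A *ball* is a set $B(y,r)=\{x:c(x,y)\le r\}$ with $r\ge0$. There are at most $n^2$ balls, and $N$ is a ball about every point. For a signed vector $\phi$ and a nonempty $Y\subseteq N$, let $\|\phi\|_Y$ be the maximum of $|\phi(B)|$ over balls $B$ centered in $Y$.

The algorithm has two versions, indexed by the factor $\theta\in\{1,2\}$ that is lost. Given target probability measures $\alpha_1,\dots,\alpha_T$, they choose sets of centers $Y_t$ as follows.

- If $\theta=1$, then $Y_t=N$.
- If $\theta=2$, draw a guide $g_s$ from each $\alpha_s$. Let $Y_t$ consist of the guides $g_s$ for which $I_s$ comes within distance $\ln(1/\xi)$ of $I_t$ on the circle. Thus $|Y_t|=O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Lemma 6** *Let $Z_t$ be a fixed set containing the support of $\alpha_t$, and put $L_t=\sum_s\pi(s,t)\,\mathrm{diam}(Z_s\cup Z_t)$. Let $\nu$ be a schedule, possibly depending on the guides, with $\nu_t$ supported on $Z_t$. Put $\Delta_t=\|\nu_t-\delta\alpha_t\|_{Y_t}$. Then, in expectation over the guides,*

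$$E[P(\nu)]\le\theta\,Q(\alpha)+2\xi\sum_tL_t+10\,\delta^{-2}E\Big[\sum_tL_t\Delta_t\Big].$$

*Proof.* We need two propositions. The first bounds the effect of overfull slots.

**Proposition 7** *If $|\nu_t|=\delta+e_t$ with $e_t\ge0$ for all $t$, then $\pi_\nu(s,t)\le\big(1+3\delta^{-2}(e_s+e_t)\big)\pi(s,t)$.*

*Proof.* For $s\ne t$, the expected number of steps from $s$ to $t$ is $(1-e^{-|\nu_s|})(1-e^{-|\nu_t|})$ times the probability that the slots in between are empty. The excess mass can only lower that probability. It raises the product by at most $e_s+e_t$, from an initial value $(1-e^{-\delta})^2\ge\delta^2/3$.

For $s=t$, let $n_t$ count the arrivals in slot $t$. The expected number of steps is

$$E[(n_t-1)^+]+\Pr[n_t\ge2]\Pr[\text{all other slots are empty}].$$

Each term rises by at most $e_t$, and the first starts at $\delta-1+e^{-\delta}\ge\delta^2/3$. ∎

**Proposition 8** *There are jointly distributed $V_1,V_2$ such that $V_1$, $V_2$, and $V_1+V_2$ all have the Laplace density.*

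*Proof.* Let $U$ be uniform on $[-1,1]$. Then $U-\mathrm{sgn}\,U$ and $2U-\mathrm{sgn}\,U$ are also uniform on $[-1,1]$. Multiply all three by one independent variable with density $ge^{-g}$ on $g>0$. Each product has density $\int_{|z|}^\infty e^{-g}\,dg/2=e^{-|z|}/2$. ∎

Returning to the lemma, add $(\delta-|\nu_t|)\alpha_t$ to every slot of mass less than $\delta$. This does not decrease $P$. With $\Delta_t$ still denoting the original errors, we now have $0\le e_t\le\Delta_t$ and $\|\bar\nu_t-\alpha_t\|_{Y_t}\le2\Delta_t/\delta$. By Proposition 7,

$$P(\nu)\le Q(\bar\nu)+6\delta^{-2}\sum_tL_t\Delta_t.$$

For any $y$, we have $c(\bar\nu_t,y)-c(\alpha_t,y)=\int_0^\infty(\alpha_t-\bar\nu_t)(B(y,r))\,dr$. The integrand vanishes outside an interval of length $\mathrm{diam}(Z_t)\le L_t/(\delta\omega)$. Hence

$$c(\bar\nu_t,y)-c(\alpha_t,y)\le\frac{L_t}{\delta\omega}\cdot\begin{cases}2\Delta_t/\delta&\text{if }y\in Y_t,\\1&\text{for all }y.\end{cases} \tag{6}$$

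If $\theta=1$, apply (6) to each argument of $c(\bar\nu_s,\bar\nu_t)$ in turn. This gives $Q(\bar\nu)\le Q(\alpha)+4\delta^{-1}\sum_tL_t\Delta_t$, as required.

If $\theta=2$, let $t(u)$ be the slot containing $u$. By (5) and Proposition 8,

$$Q(\bar\nu)=\omega\int_0^\Lambda E_{V_1,V_2}\big[c(\bar\nu_{t(u)},\bar\nu_{t(u+V_1+V_2)})\big]\,du\le2\sum_{s,t}\pi(s,t)\,c(\bar\nu_t,g_s).$$

Here we used the triangle inequality through $g_{t(u+V_1)}$, and shifted $u$ by $V_1$ in the second of the two resulting terms. For fixed $t$, the slots $s$ with $g_s\notin Y_t$ carry total $\pi$-weight at most $\delta\omega\Pr[|V|>\ln(1/\xi)]=\xi\delta\omega$. So (6) gives

$$Q(\bar\nu)\le2\sum_{s,t}\pi(s,t)\,c(\alpha_t,g_s)+4\delta^{-1}\sum_tL_t\Delta_t+2\xi\sum_tL_t.$$

The first term has expectation $2Q(\alpha)$. ∎

### 2.3 Learning an assignment rule

The measures $\mu_t$ divide the observed intensity $\hat a$ among the slots. The next lemma divides the unknown intensity $a$ in nearly the same way. Let $\mathcal L=\ln(n/\xi)$.

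**Lemma 9** *Fix $X\subseteq N$ and $f_0:X\to[0,1]$ before the $k$ samples are drawn. Suppose that we are then given $m$ triples $(Z_t,\mu_t,Y_t)$, where $0\le m\le n/\xi$. The triples and their number may depend arbitrarily on the samples and on further coin tosses. Assume that $Z_t$ is a ball, $\mu_t$ is a measure on $X\cap Z_t$ with $|\mu_t|\le1$, $\sum_t\mu_t\le\hat a$, and $1\le|Y_t|\le S$. Let*

$$k\ge C\xi^{-5}\min(S,\mathcal L)\,\mathcal L$$

*for a sufficiently large absolute constant $C$. Then, without knowing $p$, we can compute in time polynomial in $n/\xi$ an assignment rule, with $\kappa_t$ supported on $X\cap Z_t$, whose errors*

$$\mathrm{err}_t=\|\kappa_ta-\mu_t\|_{Y_t}+|(\kappa_ta-\mu_t)(f_0)|$$

*satisfy $E[\sum_t\mathrm{err}_t]\le4\xi\,(a(X)+E[m])$.*

*Proof.* We first choose the tests. For each $y\in Y_t$, group the nested balls $B$ about $y$ by the value $\lfloor\mu_t(B)/\xi\rfloor$, and keep the smallest and largest ball of each group. Let $\mathcal F_t$ consist of the indicators of the kept balls, the function $f_0$, and their negatives. Then $|\mathcal F_t|=O(S/\xi)$. Every ball about $y$ lies between two kept balls whose $\mu_t$-masses differ by at most $\xi$. Therefore

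$$\mathrm{err}_t\le\xi+2\max_{f\in\mathcal F_t}(\kappa_ta-\mu_t)(f). \tag{7}$$

We now fit the rule to $\hat a$. Each slot has a function $\phi_t$ on $X$, initially zero. For $x\in X$ set

$$W(x)=1+\sum_{t:\,x\in Z_t}e^{\phi_t(x)},\qquad\kappa_t(x)=\mathbb 1(x\in Z_t)\,e^{\phi_t(x)}/W(x).$$

In each round, every slot picks $f_t\in\mathcal F_t$ maximizing $(\mu_t-\kappa_t\hat a)(f_t)$. If these maxima sum to at most $\xi\hat a(X)$, we stop. Otherwise we add $\xi f_t$ to each $\phi_t$.

Consider the potential $\Phi=\sum_{x\in X}\hat a_x\ln W(x)-\sum_t\mu_t(\phi_t)$. Initially $\Phi\le\hat a(X)\ln(m+1)$. It is never negative, since $\sum_t\mu_t\le\hat a$, $\ln W\ge0$, and $\ln W\ge\phi_t$ on $X\cap Z_t$. By Hoeffding's lemma, a round increases $\ln W(x)$ by at most $\xi\sum_t\kappa_t(x)f_t(x)+\xi^2/2$. Each round therefore decreases $\Phi$ by more than $\xi^2\hat a(X)/2$, and we stop within $J=O(\xi^{-2}\mathcal L)$ rounds.

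It remains to pass from $\hat a$ to $a$. Let $f_t$ now attain the maximum in (7) for the final rule. The stopping condition gives

$$\sum_t(\kappa_ta-\mu_t)(f_t)\le\xi\hat a(X)+\mathrm{dev},\qquad\text{where }\mathrm{dev}=(a-\hat a)\Big(\sum_t\kappa_tf_t\Big). \tag{8}$$

The function $\sum_t\kappa_tf_t$ takes values in $[-1,1]$, and is determined by the list of triples $(Z_t,\phi_t,f_t)$. Each $\phi_t/\xi$ is a combination of at most $\min(J,|\mathcal F_t|)$ out of $n^2+1$ fixed functions, with integer coefficients in $[-J,J]$. So each triple belongs to a fixed set of size at most $e^b$, where $b=O(\xi^{-2}\min(S,\mathcal L)\mathcal L)$.

Put $\beta=\varepsilon\xi k$. Our choice of $k$ ensures that $\beta\xi\ge b+2$. For a fixed list, $\beta\cdot\mathrm{dev}$ is a sum of independent centered terms, one for each sample and each $x\in X$. Since $w_x\le1/\varepsilon$, each term has absolute value at most 1, and their variances sum to at most $\beta\xi a(X)$. Let $\psi(z)=e^z-1-z\ge0$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

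$$E[\psi(\beta\cdot\mathrm{dev})]\le e^{\beta\xi a(X)}-1.$$

Let $M$ be the maximum of $(\mathrm{dev}-\xi j)^+$ over all lists of all lengths $1\le j\le n/\xi$. If $M>0$, the maximizing list has $\beta\cdot\mathrm{dev}\ge2$. Since $e^z\le2\psi(z)$ for $z\ge2$, that list satisfies $e^{\beta M}\le2e^{-j(b+2)}\psi(\beta\cdot\mathrm{dev})$. Summing over all lists,

$$E[e^{\beta M}]\le1+\sum_{j\ge1}2e^{-2j}\big(e^{\beta\xi a(X)}-1\big)\le e^{\beta\xi a(X)}.$$

By Jensen's inequality, $E[M]\le\xi a(X)$. The list that actually occurs has $\mathrm{dev}\le M+\xi m$, and so (7) and (8) finish the proof. ∎

We fix $k$ according to this lemma, with $S=n$ if $\theta=1$ and $S=O(\varepsilon^{-1}\log(1/\varepsilon))$ if $\theta=2$.

### 2.4 Special Case: some points are always active

Suppose that we know a nonempty set $H$ of *hubs*, with $p_h=1$ for each $h\in H$. Let $D(x)$ be the distance from $x$ to $H$. Any other point $x$ can be made a *leaf*: we insert it just after its nearest hub, at an expected cost of at most $2p_xD(x)$. Note that $\hat a_h=a_h=\ln(1/\varepsilon)$, so $\Lambda>1$ and $\omega\ge1-\varepsilon$.

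We begin by trimming the slots. Let $z_t\in N$ minimize $c(\bar\mu_t,z_t)$, let $r_t$ be the minimum value, and put $Z_t=B(z_t,r_t/\eta)$. By Markov's inequality, $\bar\mu_t(N\setminus Z_t)\le\eta$. The target $\alpha_t$ is obtained from $\bar\mu_t$ by moving this outside mass to $z_t$. With $L_t$ as in Lemma 6, define

$$\ell_t=L_t+\max_{x\in Z_t}D(x),\qquad\mathrm{Out}=\sum_t\sum_{x\notin Z_t}\mu_t(x)D(x),\qquad G=Q(\bar\mu)+\hat a(D).$$

The number $\ell_t$ is the length scale of slot $t$. The second part of the next lemma says that trimming saves almost enough to pay for making the trimmed mass into leaves.

**Lemma 10** *We have $\sum_t\ell_t=O(G/(\varepsilon\eta))$ and $Q(\alpha)+2\,\mathrm{Out}\le Q(\bar\mu)/\omega+O(\eta)G$.*

*Proof.* Write $C_{st}=c(\bar\mu_s,\bar\mu_t)$. By minimality, $r_s,r_t\le C_{st}$. It follows that $c(z_s,z_t)\le3C_{st}$ and $\mathrm{diam}(Z_s\cup Z_t)\le7C_{st}/\eta$. Summing with weights $\pi(s,t)$ gives $\sum_tL_t\le7Q(\bar\mu)/\eta$ and $\delta\omega\sum_tr_t\le Q(\bar\mu)$. Since $D(z_t)\le r_t+\bar\mu_t(D)$, we also get $\delta\sum_tD(z_t)\le2G$. Finally, $D\le D(z_t)+r_t/\eta$ on $Z_t$. This proves the first claim.

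Let $o_t=\sum_{x\notin Z_t}\bar\mu_t(x)c(x,z_t)$. For any probability measure $\gamma$, we have $c(x,\gamma)-c(z_t,\gamma)\ge c(x,z_t)-2c(z_t,\gamma)$, and so

$$c(\bar\mu_t,\gamma)\ge c(\alpha_t,\gamma)+o_t-2\eta\,c(z_t,\gamma).$$

Apply this to slot $t$ with $\gamma=\bar\mu_s$, and then to slot $s$ with $\gamma=\alpha_t$. Since $c(z_t,\bar\mu_s)\le2C_{st}$ and $c(z_s,\alpha_t)\le4C_{st}$, we obtain

$$c(\alpha_s,\alpha_t)+o_s+o_t\le(1+12\eta)C_{st}.$$

Thus $Q(\alpha)+2\delta\omega\sum_to_t\le(1+12\eta)Q(\bar\mu)$. The second claim follows because $\mathrm{Out}\le\delta\sum_t(o_t+\eta D(z_t))$. ∎

We learn the rule one scale at a time. Partition $N\setminus H$ into the nonempty classes $X_i=\{x:2^{i-1}<D(x)\le2^i\}$, $i\in\mathbb Z$. Slot $t$ *admits* class $i$ if $\eta^2\ell_t\le2^i\le2\ell_t$. Sums over $t$ and $i$ below run over such pairs.

Choose the sets $Y_t$ as in Section 2.2. For each $i$, apply Lemma 9 with $X=X_i$ and $f_0=D/2^i$ to the slots that admit $i$, using the restrictions $\mu_{t,i}$ of $\mu_t$ to $X_i\cap Z_t$. This defines $\kappa_t$ outside $H$; it is zero on classes that $t$ does not admit. Let $\nu_{t,i}$ be the restriction of $\kappa_ta$ to $X_i$, and let $\mathrm{err}_{t,i}$ be its error. By Lemmas 9 and 10,

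$$E\Big[\sum_{t,i}2^i\,\mathrm{err}_{t,i}\Big]\le4\xi\Big(2a(D)+4E\Big[\sum_t\ell_t\Big]\Big)=O\Big(\frac{\xi}{\varepsilon\eta}\Big)E[G]. \tag{9}$$

A hub $h$ chooses uniformly among the slots that lie entirely within its own arc. These slots have $\alpha_t=h$, and their total length is at least $a_h-2\delta\ge(1-2\varepsilon)a_h$. We round the resulting rule, and insert as leaves all points that join no slot. Call the final tour $\sigma$.

To bound its cost, consider the schedule

$$\nu_t=\delta\alpha_t+\sum_i(\nu_{t,i}-\mu_{t,i}).$$

Each $\nu_t$ is supported on $Z_t$. Since $\delta\alpha_t\ge\sum_i\mu_{t,i}$, and by the choice of slots for the hubs, $\nu_t\ge(1-2\varepsilon)\kappa_ta$. Let $F=a(D)-\sum_{t,i}\nu_{t,i}(D)\ge0$. By (2), the leaves cost at most $2F/(1-\varepsilon)^2$ in expectation. Lemma 5 then gives

$$E[\mathrm{cost}(\sigma,p)]\le(1+O(\varepsilon))\,E[P(\nu)+2F].$$

We bound the two terms separately. For the first, $\Delta_t\le\sum_i\mathrm{err}_{t,i}$, and $L_t\le2^i/\eta^2$ whenever $t$ admits $i$. Since $\xi=\varepsilon^3\eta^4$, Lemma 6 and (9) give

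$$E[P(\nu)]\le\theta\,E[Q(\alpha)]+O(\eta)E[G].$$

For the second, a point of $Z_t$ that lies in no class admitted by $t$ has $D(x)\le\eta^2\ell_t$. Using $a(D)=E[\hat a(D)]$, we get

$$E[F]\le E\Big[\mathrm{Out}+\delta\eta^2\sum_t\ell_t+\sum_{t,i}2^i\,\mathrm{err}_{t,i}\Big]\le E[\mathrm{Out}]+O(\eta)E[G].$$

By Lemma 10, the expected cost is therefore at most $(1+O(\varepsilon))\theta\,E[Q(\bar\mu)]+O(\eta)a(D)$. Combining this with Lemma 4, inequality (4), and $a\le p/\varepsilon$, we reach the following bound.

**Lemma 11** *With hubs, $E[\mathrm{cost}(\sigma,p)]\le(1+O(\varepsilon))\,\theta\rho\,OPT(p)+O(\varepsilon^2)\sum_xp_xD(x)$.*

### 2.5 General Case

In general we create the hubs ourselves. Before anything else, take one sample and keep each of its points with probability $\varepsilon$; call the result $H$. Let $p^H$ be $p$ with the coordinates in $H$ raised to 1. We simulate samples from $p^H$ by adding $H$ to samples from $p$. If $H\ne\emptyset$, we run the algorithm of Section 2.4 for $p^H$.

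If $H=\emptyset$, we use a simpler procedure. Take $\alpha_t=\bar\mu_t$ and $Z_t=N$, choose the sets $Y_t$, and apply Lemma 9 once with $X=N$ and $f_0=0$. Add the unassigned probability $1-\sum_t\kappa_t(x)$ to $\kappa_1(x)$, and round.

**Lemma 12** *If $\lambda\ge\varepsilon$, this procedure satisfies $E[\mathrm{cost}(\sigma,p)]\le(1+O(\varepsilon))\,\theta\rho\,OPT(p)+O(\eta)(1+\lambda)R$.*

*Proof.* If $R=0$, then every tour costs zero. Otherwise let $\Gamma=R/\eta$. We first evaluate the procedure in the metric $c'=\min(c,\Gamma)$, marking costs in this metric with a prime. Lemmas 4–6 hold for any metric, and every $c'$-ball is a $c$-ball with the same center.

The event $\Lambda<\varepsilon/4$ requires the average sample size to be below $\lambda/2$. By the Chernoff bound, its probability is at most $e^{-k\varepsilon/8}\le\eta^2$. Every tour has $\mathrm{cost}'\le\lambda\Gamma$, so this event contributes at most $\eta\lambda R$.

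On the complementary event, let $\nu_t=\kappa_ta$ for the final rule. The mass added to slot 1 is at most $|a|-\Lambda+\sum_t\mathrm{err}_t$. Since $E[\Lambda]=|a|$, we have $E[(|a|-\Lambda)\mathbb 1(\Lambda\ge\varepsilon/4)]\le0$. Restricted to this event, $\sum_t\Delta_t$ therefore has expectation at most $8\xi(1+4/\varepsilon)|a|=O(\xi\lambda/\varepsilon^2)$. As $L_t\le\delta\Gamma$ in the metric $c'$, Lemmas 4–6 give

$$E[\mathrm{cost}'(\sigma,p)]\le(1+O(\varepsilon))\,\theta\,E[\mathrm{cost}'(\hat\tau,\tilde p)]+O(\eta\lambda R). \tag{10}$$

We next show that truncation removes nearly the same amount from every tour. Let $d_x$ be the distance from $x$ to the point that attains $R$. For $x\ne y$, put $c''(x,y)=(d_x-\Gamma)^++(d_y-\Gamma)^+$. We claim that

$$|c(x,y)-c'(x,y)-c''(x,y)|\le4d_xd_y/\Gamma.$$

To see this, assume $d_x\ge d_y$. The left side is at most $2d_y$, and it is zero unless $d_x>\Gamma/2$.

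Under $c''$, all tours have the same cost $\Psi(r)$ for a probability vector $r$. By (1), every tour $\tau$ satisfies

$$|\mathrm{cost}(\tau,r)-\mathrm{cost}'(\tau,r)-\Psi(r)|\le\frac4\Gamma\sum_{x\ne y}r_xr_yd_xd_y.$$

The right side is at most $4\eta R$ for $r=p$, and at most $4\eta R$ in expectation for $r=\tilde p$. Facts 1 and 2 for $c''$, together with (3), give $\Psi(p)\le(1+O(\varepsilon))E[\Psi(\tilde p)]$. Add this inequality to (10) and apply (4). ∎

It remains to average over $H$. By Fact 3 we may assume $\lambda\ge\varepsilon$, since otherwise every tour is good enough. By the same fact, a failure of the pilot samples contributes at most $\varepsilon\,OPT(p^H)$. We also have $\mathrm{cost}(\sigma,p)\le\mathrm{cost}(\sigma,p^H)$. Since $p^H$ has independent coordinates and $E[p^H]\le(1+\varepsilon)p$,

$$E[OPT(p^H)]\le(1+\varepsilon)^2OPT(p).$$

For the additive term in Lemma 11 we use the argument of [3]. Let $D'(x)$ be the distance from $x$ to $H\setminus\{x\}$, or zero if that set is empty. Then $D(x)\le D'(x)$ whenever $H\ne\emptyset$, and $D'(x)$ is independent of whether $x\in H$. Hence

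$$\varepsilon\sum_xp_xE[D'(x)]=E\Big[\sum_{x\in H}D'(x)\Big]\le E[c(\tau^*_H)]\le OPT(p).$$

This term therefore contributes $O(\varepsilon)OPT(p)$.

The additive term in Lemma 12 is paid with probability at most $e^{-\varepsilon\lambda}$. For $\lambda\ge\varepsilon$ we have $e^{-\varepsilon\lambda}(1+\lambda)^3/\lambda=O(\varepsilon^{-2})$. By Fact 3, this term also contributes $O(\varepsilon)OPT(p)$. After rescaling $\varepsilon$, we have proved the upper bounds.

**Theorem 13.** *Suppose that we are given a possibly randomized $\rho$-approximation algorithm for the metric* a priori *TSP with known independent activation probabilities. For every $0<\varepsilon<1$, there are randomized algorithms for unknown probabilities with*

*(a) guarantee $(1+\varepsilon)\rho$, using $\mathrm{poly}(1/\varepsilon)\log^2n$ samples;*

*(b) guarantee $(2+\varepsilon)\rho$, using $\mathrm{poly}(1/\varepsilon)\log n$ samples.*

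*Each calls the given algorithm once, on the same metric, and performs $\mathrm{poly}(n/\varepsilon)$ further operations on real numbers.*

## 3 The lower bound

### 3.1 The instance

The notation in this section is separate from that of the algorithm. Fix an integer $K\ge8$ and a prime $q\ge K^3$. We let $d$ tend to infinity, and $o(1)$ refers to this limit.

Let $N=\mathbb F_q^d\times\mathbb F_q^d$, so that $n=q^{2d}$. For $x=(u,v)$ and $y=(u',v')$, put $\langle x,y\rangle=u\cdot v'-u'\cdot v$, and write $x\perp y$ if this is zero. In particular $x\perp x$. Distinct points are at distance 1 if they are orthogonal, and at distance 2 otherwise. For a symmetric $d\times d$ matrix $M$, the $q^d$ points of $C(M)=\{(u,Mu):u\in\mathbb F_q^d\}$ are pairwise orthogonal. We call this set a *clique*.

Let $m=\lceil q^d/K^4\rceil$. Choose independent uniformly random symmetric matrices $M_1,\dots,M_m$, and put $C_i=C(M_i)$. An active set is generated by $m+1$ independent sources. Clique $i$ puts a Poisson number of copies, with mean $K/q^d$, on each point of $C_i$. The *background* puts a Poisson number of copies, with mean $b=m/n$, on each point of $N$. A point is active if it receives a copy. Once the matrices are fixed, this is an instance $p$ with independent activation.

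**Fact 14** *For every choice of the matrices, $OPT(p)\le(K+3)m$.*

To see this, visit $C_1$, then $C_2\setminus C_1$, and so on, and finally the points in no clique. The edge entering an active point has length 1, unless that point is the first active one of its group or lies in no clique. In expectation there are at most $(K+1)m$ active points and at most $2m$ exceptions.

### 3.2 The cost of a learned tour

Consider any algorithm that takes $k\le d^2/K^6$ samples and returns a tour $\sigma$. Cut $\sigma$ into *blocks* of $\ell=\lceil Kn/m\rceil$ consecutive points, where the last block may be shorter. Now generate a fresh active set. Call a copy of $y$ from clique $i$ *expensive* if the block of $y$ contains

1. a background copy on a point before $y$,
2. no copy from a source other than clique $i$ on a point orthogonal to $y$, and
3. no other copy from clique $i$.

An expensive copy is the only copy on its point, and the edge entering that point has length 2. We shall show that most copies are expensive. By symmetry it suffices to treat clique 1.

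Let $a$ be the total intensity of all sources other than clique 1. Let $B(y)$ be the block of $y$, and let $j(y)$ count the points before $y$ in it. The probability that condition 1 or 2 fails at $y$ is at most

$$h(y)=\min\Big\{1,\ e^{-bj(y)}+\sum_{x\in B(y),\,x\perp y}a_x\Big\}.$$

Let $y,y'$ be independent uniform points of $C_1$. Conditioning a Poisson process on one arrival leaves the distribution of the other arrivals unchanged. Hence the expected number of expensive copies from clique 1 is at least

$$K\big(1-E[h(y)]-K\Pr[y'\in B(y)]\big). \tag{11}$$

We first show that no tour makes $h$ large at a typical point of $N$.

**Lemma 15** *For large $d$, $E\big[\max_\sigma\frac1n\sum_{y\in N}h(y)\big]\le6/K$, where the expectation is over $M_2,\dots,M_m$.*

*Proof.* There are at most $m/K+1$ blocks. In each, the terms $e^{-bj(y)}$ sum to at most $1+1/b$. Their contribution to the average is thus at most $1/K+o(1)$.

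Let $\zeta=e^{2\pi\sqrt{-1}/q}$, so that $\mathbb 1(x\perp y)=\frac1q\sum_{t\in\mathbb F_q}\zeta^{t\langle x,y\rangle}$. For $t\ne0$, the matrix $(\zeta^{t\langle x,y\rangle})_{x,y}$ has orthogonal rows of length $\sqrt n$. So for each block $B$,

$$\sum_{x,y\in B,\ x\perp y}a_x\le\frac{\ell\,a(B)}q+\sqrt{n\,|B|}\,\Big(\sum_{x\in B}a_x^2\Big)^{1/2}.$$

Sum over the blocks, apply the Cauchy–Schwarz inequality, and divide by $n$. The result is at most $\ell\,a(N)/(nq)+\|a\|_2$, whatever the tour. Since $a(N)\le(K+1)m$, the first term is at most $2/K$ for large $d$.

For $i\ne j$ and $u\ne0$, the vector $(M_i-M_j)u$ is uniform. Hence $E|C_i\cap C_j|<2$, and

$$E\|a\|_2^2\le\frac{2m^2}n+\frac{2K^2}n\big(mq^d+2m^2\big)\le\frac4{K^2}$$

for large $d$. Thus $E\|a\|_2\le2/K$. ∎

Next we show that the samples do little to distinguish a point of $C_1$ from a typical point of $N$. Let $S$ record, for each of the $k$ samples and each point, the combined number of copies from clique 1 and the background. Define a *null* distribution in which $S$ comes from the background alone, and $y,y'$ are independent uniform points of $N$, independent of $S$. Write $E_0$ for expectation under the null distribution. Let $\chi_1$ and $\chi_2$ be the null second moments of the likelihood ratios (true to null) of $(S,y)$ and of $(S,y,y')$, respectively.

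**Lemma 16** *We have $\chi_1\le15$, and $\chi_2$ is bounded by a function of $q$ alone.*

*Proof.* Each likelihood ratio is an average over $M_1$, so its square is an average over two independent matrices $M,M'$. Let $r=\dim\ker(M-M')$, so that $|C(M)\cap C(M')|=q^r$.

Under a Poisson distribution with mean $b$, the product of the likelihood ratios for means $b+s$ and $b+s'$ has expectation $e^{ss'/b}$. Thus $S$ contributes a factor $\exp(kK^2q^r/m)$. Each of $y$ and $y'$ contributes a factor $q^r$. For $j=1,2$ we get

$$\chi_j=E\big[q^{jr}\exp(kK^2q^r/m)\big].$$

The exponent is at most $d^2q^{r-d}$. This is at most $\max(1,r^2)$, because $r^2/q^r$ is less than 1 and decreasing for $r\ge1$.

There are at most $4q^{t(d-t)}$ subspaces of dimension $t$. A uniform symmetric matrix vanishes on a given one with probability $q^{-td+t(t-1)/2}$. Hence $\Pr[r\ge t]\le4q^{-t(t+1)/2}$. Since $q\ge e^6$,

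$$\chi_j\le e+4\sum_{t\ge1}q^{(j-1)t}\,q^{-t(t-1)/2}\,e^{t^2}\le e+4\sum_{t\ge1}q^{(j-1)t}\,e^{3t-2t^2}.$$

The last expression is finite, and it is less than 15 when $j=1$. ∎

The tour $\sigma$ and the function $h$ are determined by $S$, the other matrices, the sampled copies from the other cliques, and the algorithm's coin tosses. The last three are independent of $(S,y,y')$. Adjoining them to both distributions therefore leaves the likelihood ratios unchanged.

Under the null distribution, $y$ and $y'$ are uniform and independent of $\sigma$ and $h$. So $E_0[h(y)^2]\le6/K$ by Lemma 15, and $y'\in B(y)$ with probability at most $\ell/n$. The Cauchy–Schwarz inequality now gives, under the true distribution,

$$E[h(y)]\le\sqrt{90/K},\qquad\Pr[y'\in B(y)]\le\sqrt{\chi_2\,\ell/n}=o(1).$$

Substitute these bounds into (11) and sum over the cliques. For large $d$, the expected cost of $\sigma$ is at least $2mK(1-10/\sqrt K)$. The same bound must hold for some fixed choice of the matrices. By Fact 14, the algorithm's ratio on that instance is at least $2K(1-10/\sqrt K)/(K+3)$, which tends to 2 as $K$ grows.

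For general $n$, take the largest $d$ with $q^{2d}\le n$, and add points that are never active and are at distance 2 from all others. This establishes the lower bound.

**Theorem 17.** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. For all sufficiently large $n$, there is an $n$-point metric with distances 1 and 2 on which no algorithm that takes at most $\gamma\log^2n$ samples has guarantee $2-\varepsilon$ for all independent activation probabilities. This holds for randomized algorithms with unlimited computing time.*

Exhaustive search gives $\rho=1$ in Theorem 13, so the two theorems match.

**Corollary 18** *Consider the metric* a priori *TSP with unknown independent activation probabilities and unlimited computing time. For each fixed guarantee strictly between 1 and 2, the number of samples needed is $\Theta(\log^2n)$. For each fixed guarantee greater than 2, it is $O(\log n)$.*

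## 4 Conclusions

The powers of $1/\varepsilon$ in Theorem 13 are very large, and we have made no attempt to reduce them. Our results also leave a gap between the guarantees 2 and 3. When some point is always active, one sample suffices for 3, and $O(\log n)$ samples suffice for anything above 2, but we have no lower bound in this range. It would be interesting to find the best guarantee attainable with a number of samples independent of $n$, and the number of samples needed for a guarantee of exactly 2. Finally, Theorem 13 does not improve the polynomial-time guarantee for known probabilities. It does show that any such improvement carries over, with arbitrarily small loss, to an algorithm that sees only $O(\log^2n)$ samples.
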